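\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dcov}{d_{\mathrm{cov}}}
\newcommand{\dW}[1]{d_{\mathrm{W},#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{Stability of the Gaussian Transform via Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Jin, M\'emoli and Wan for the Gaussian transform (GT). To compare the localizations of two measures to a ball, we run rejection sampling for both on a single sequence of coupled samples. The two runs stop together unless one particular sample falls in a thin shell around the boundary of the ball. This recovers the original theorem, including its explicit bound. It also improves the H\"older exponent from $1/4$ to $1/2$, removes the bounded density hypothesis, and allows one of the measures to be empirical. We add short proofs of two companion results, on smooth kernels and on the shape of GT-distance neighborhoods.
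\end{abstract}

\section{Introduction}

Optimal transport can be used to compare two data points through the distribution of the data around them. This is the principle of the \emph{Wasserstein transform} of M\'emoli, Smith and Wan \cite{MSW19}. In \cite{JMW20}, Jin, M\'emoli and Wan proposed a cheaper variant, the \emph{Gaussian transform} (GT), which replaces each neighborhood by a Gaussian with the same covariance. Their main theorem \cite[Theorem 3.1]{JMW20} says that the resulting distance changes little when the underlying measure is perturbed in the $\ell^\infty$-Wasserstein distance.

Their proof estimates the mass, the mean and the second moment of a neighborhood separately, and then converts a Frobenius norm bound into a bound between Gaussians. It takes six lemmas, two of which are earlier stability theorems, for covariance fields \cite{MMM20} and for mean shift \cite{MSW19}.

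In this paper we replace all of these estimates by one coupling (see Theorem \ref{thm:main} and Corollary \ref{cor:original}). Draw independent pairs $(Y_i,Z_i)$ from a transport plan that moves no point by more than $t$. Keep the first $Y_i$ and the first $Z_i$ that land in a given ball of radius $\eps$. If the first $Y_i$ to land in the concentric ball of radius $\eps+t$ in fact lands in the ball of radius $\eps-t$, then the two points we keep belong to the same pair. The probability of this is a ratio of the masses of two concentric balls, which is exactly what the hypothesis of the theorem controls.

Coupling two rejection samplers through shared proposals is a known device, called \emph{correlated sampling} \cite{Bro97,KT02,Hol07}. To pass from a coupling to covariance matrices we use an inequality of Gelbrich \cite{Gel90}, whose brief proof we include. The closest earlier arguments are discussed in Section \ref{sec:gt}, and all proofs are in the supplementary material.

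\section{Background}\label{sec:bg}

\textbf{Optimal transport concepts.}
For $p\in[1,\infty]$, the $\ell^p$-Wasserstein distance $\dW{p}(\alpha,\beta)$ between probability measures on $\R^m$ is the infimum of the $L^p$ norm of $\norm{Y-Z}$ over all \emph{couplings}, that is, over all random pairs $(Y,Z)$ with $Y\sim\alpha$ and $Z\sim\beta$. We take two standard facts for granted, both of which already underlie the definition of GT. The first is the triangle inequality for $\dW{2}$ \cite{Vil08}. The second is that, for possibly degenerate Gaussians \cite{GS84},
\begin{equation}\label{eq:gauss}
\dW{2}^2\big(\mathcal N(x_1,\Sigma_1),\mathcal N(x_2,\Sigma_2)\big)=\norm{x_1-x_2}^2+\dcov^2(\Sigma_1,\Sigma_2),
\end{equation}
where $\dcov^2(\Sigma_1,\Sigma_2):=\tr\big(\Sigma_1+\Sigma_2-2(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\big)$.

\medskip\noindent
\textbf{Classes of measures.}
Except in Theorem \ref{thm:ellipsoid}, $X\subset\R^m$ is compact, carries the Euclidean distance, and has diameter at most $D$. We write $B_r(x)$ for closed balls in $X$. For $\Lambda>0$, the class $\mathcal P_f^\Lambda(X)$ consists of the fully supported probability measures $\alpha$ on $X$ with
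\begin{equation}\label{eq:growth}
\frac{\alpha(B_{r_1}(x))}{\alpha(B_{r_2}(x))}\le\Big(\frac{r_1}{r_2}\Big)^{\Lambda}
\qquad\text{for all }x\in X\text{ and }r_1\ge r_2>0.
\end{equation}
Those which are also bounded above by $c$ times Lebesgue measure form the class $\mathcal P_f^{c,\Lambda}(X)$.

\section{The Gaussian transform and its stability}\label{sec:gt}

\textbf{Theoretical background.}
Fix $\eps>0$ and $\lambda\ge0$, and let $\alpha$ be a probability measure on $X$ that gives positive mass to every ball $B_\eps(x)$. Write $m_\alpha^{(\eps)}(x)$ for $\alpha$ conditioned on $B_\eps(x)$, and $\Sigma_\alpha^{(\eps)}(x)$ for the covariance matrix of this measure. Put $\gamma_\alpha(x):=\mathcal N\big(x,\lambda\Sigma^{(\eps)}_\alpha(x)\big)$.

\begin{definition}[GT distance \cite{JMW20}]
For $x,x'\in X$,
\[
d_\alpha^{(\eps,\lambda)}(x,x'):=\Big(\norm{x-x'}^2+\lambda\,\dcov^2\big(\Sigma^{(\eps)}_\alpha(x),\Sigma^{(\eps)}_\alpha(x')\big)\Big)^{1/2}
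=\dW{2}\big(\gamma_\alpha(x),\gamma_\alpha(x')\big).
\]
\end{definition}

\begin{theorem}[Stability of GT]\label{thm:main}
Let $\Lambda\ge1$ and $\alpha\in\mathcal P_f^\Lambda(X)$. Let $\beta$ be any probability measure on $X$ that gives positive mass to every ball $B_\eps(x)$, and let $t=\dW{\infty}(\alpha,\beta)$. Then
\[
\norm{d_\alpha^{(\eps,\lambda)}-d_\beta^{(\eps,\lambda)}}_\infty\le 2\sqrt{\lambda\,\min(9\Lambda\eps t,\,4\eps^2)}.
\]
\end{theorem}

The bound in \cite{JMW20} is stated in terms of an explicit increasing function that vanishes at $0$. Let $\nu_m$ be the volume of the unit ball, $\psi:=\min(1,(\eps/D)^\Lambda)$, and $g(t):=(1+\sqrt t/\eps)^\Lambda-1$. Written out, that function is\footnote{See Section B.1 of \cite{JMW20}. The auxiliary function in the last summand is introduced there as $\Psi_{\Lambda,D,\eps}$ and then used under the name $\Phi_{\Lambda,D,\eps}$.}
\begin{equation}\label{eq:Psi}
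\Psi^{c,A}_{\Lambda,D,\eps}(t)=\frac{\eps^m\nu_m\,cA}{\psi}\,t+\frac{\eps^2}{\psi^2}\big(\sqrt t+g(t)\big)+2\eps(1+2\eps)\Big(\frac{\sqrt t}{\psi}+g(t)\Big).
\end{equation}
The original theorem asserts the following inequality for some $A=A(\eps,m,D)>0$. We obtain it for every $A>0$.

\begin{corollary}[Theorem 3.1 in \cite{JMW20}]\label{cor:original}
Let $c,\Lambda,A>0$ and $\alpha,\beta\in\mathcal P_f^{c,\Lambda}(X)$. Then
\[
\norm{d_\alpha^{(\eps,\lambda)}-d_\beta^{(\eps,\lambda)}}_\infty\le 2\sqrt{m\,\lambda\,\Psi^{c,A}_{\Lambda,D,\eps}\big(\dW{\infty}(\alpha,\beta)\big)}.
\]
\end{corollary}

\begin{remark}
As $t\to0$, the bound in Corollary \ref{cor:original} has order $t^{1/4}$. The bound in Theorem \ref{thm:main} has order $t^{1/2}$ and does not involve $c$, $m$ or $D$. The condition on $\beta$ in Theorem \ref{thm:main} is automatic when $t<\eps$. In particular $\beta$ may be an empirical approximation of $\alpha$, a case that the original hypotheses exclude.
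\end{remark}

\noindent
\textbf{Theoretical comparison with earlier proofs.}
The proof in \cite{JMW20} has four components. Second moments are controlled by \cite[Theorem 3]{MMM20}, which requires the density bound. Normalizing masses are compared through the Prokhorov distance. Means are controlled by \cite[Theorem 4.6]{MSW19}. Finally, two matrix inequalities, one of them the H\"older continuity of the matrix square root, lead from the Frobenius norm to $\dcov$. The later, expanded account \cite{JMSW} also goes through the theorem of \cite{MMM20} (its Lemma 54) and the Prokhorov distance. Our proof uses none of these four components: rejection sampling performs the normalization, and Gelbrich's inequality takes care of both the centering and the square roots.

Several of our ingredients have precedents. A thin shell appears together with a $\dW{\infty}$ coupling in \cite{MMM20}, and condition \eqref{eq:growth} is used to prove stability of localized measures in \cite{MSW19}. Tinarrage \cite[Section 3.3]{Tin19} controls local covariance matrices in Frobenius norm through $\dW{1}$ between localized measures, assuming regularity of only one measure. The closest construction we know is that of McCabe and Perea \cite[Theorem 3.4]{MP26}. For a triangular kernel, they couple two localized measures by reweighting a transport plan and then coupling the residual masses, and they obtain a $\dW{1}$ bound. Our contribution is the first-entrance argument for the discontinuous truncation kernel, and the observation that it gives the entire stability theorem for GT.

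\medskip\noindent
\textbf{Smooth kernels.}
Let $f:[0,\infty)\to(0,\infty)$ be $L$-Lipschitz, as are the profiles of the smooth kernels in \cite{JMW20}. Define $d_{\alpha,f}^{(\eps,\lambda)}$ as above, with $m_\alpha^{(\eps)}(x)$ replaced by the probability measure proportional to $f(\norm{y-x}^2/\eps^2)\,\alpha(dy)$. The same method proves the second stability theorem of \cite{JMW20}, with an explicit constant.

\begin{theorem}[Stability of GT for smooth kernels]\label{thm:smooth}
Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[0,D^2/\eps^2]$, and let $C:=(f_+D+2LD^3/\eps^2)/f_-$. For all probability measures $\alpha,\beta$ on $X$,
\[
\norm{d_{\alpha,f}^{(\eps,\lambda)}-d_{\beta,f}^{(\eps,\lambda)}}_\infty\le2\sqrt{\lambda\,C\,\dW{1}(\alpha,\beta)}.
\]
\end{theorem}

\noindent
\textbf{The anisotropy of GT-distance neighborhoods.}
A further result of \cite{JMW20}, independent of stability, describes small GT balls. For $m>1$ its proof there rests on a Taylor expansion that is not written out. A parity argument makes that computation unnecessary.

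\begin{theorem}[Theorem 3.4 in \cite{JMW20}]\label{thm:ellipsoid}
Let $\alpha$ have a smooth positive density $\rho$ on $X=\R^m$, and fix $x_0\in\R^m$. Take $\lambda=\eps^{-6}$, and consider the rescaled GT balls
$E_\eps:=\{x_0+a:\ d_\alpha^{(\eps,\lambda)}(x_0,x_0+\eps a)\le\eps\}$.
Then the closure of $\limsup_{\eps\to0}E_\eps$ is an ellipsoid centered at $x_0$.
\end{theorem}

\section{Discussion}

At a point $x$, our proof uses a single feature of the data, the ratio $\alpha(B_{\eps-t}(x))/\alpha(B_{\eps+t}(x))$. Any other hypothesis that keeps this ratio close to $1$ therefore gives a stability theorem as well. The coupling makes sense in any compact metric space, since Euclidean structure enters only when covariances are formed. Like the original theorem, ours concerns one application of GT. Iterating it would require control of the corresponding ratio for balls in the GT distance, which we have not addressed.

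\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs of the theorems}

\subsection{Stability theorems}

\begin{lemma}[Gelbrich \cite{Gel90}]\label{lm:gelbrich}
Any square integrable random vectors $U,V$ in $\R^m$, defined on a common probability space, satisfy $\dcov^2(\Cov U,\Cov V)\le\E\norm{U-V}^2$.
\end{lemma}

\begin{proof}
Let $(U',V')$ be a centered Gaussian vector in $\R^{2m}$ with the same covariance matrix as $(U,V)$. It couples $\mathcal N(0,\Cov U)$ and $\mathcal N(0,\Cov V)$, so \eqref{eq:gauss} gives
\[
\dcov^2(\Cov U,\Cov V)\le\E\norm{U'-V'}^2=\tr\Cov(U-V)\le\E\norm{U-V}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound is continuous in $t$, so it suffices to prove it for each $t>\dW{\infty}(\alpha,\beta)$. Take independent copies $(Y_i,Z_i)_{i\ge1}$ of a coupling of $\alpha$ and $\beta$ with $\norm{Y_i-Z_i}\le t$. Fix $x\in X$, write $B_r:=B_r(x)$, and let
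\[
U:=\text{the first $Y_i$ that lies in $B_\eps$},\qquad V:=\text{the first $Z_i$ that lies in $B_\eps$}.
\]
The first term of an i.i.d.\ sequence to fall in a set of positive measure exists almost surely, and its law is the common law conditioned on that set. Thus $U\sim m_\alpha^{(\eps)}(x)$ and $V\sim m_\beta^{(\eps)}(x)$. We claim that
\begin{equation}\label{eq:key}
\E\norm{U-V}^2\le\min(9\Lambda\eps t,\,4\eps^2).
\end{equation}
Since $\norm{U-V}\le2\eps$, only the first bound needs proof, and only when $t<\eps$.

Let $N$ be the first index with $Y_N\in B_{\eps+t}$. For $i<N$, neither $Y_i$ nor $Z_i$ lies in $B_\eps$. If $Y_N\in B_{\eps-t}$, then both $Y_N$ and $Z_N$ lie in $B_\eps$, so $(U,V)=(Y_N,Z_N)$ and $\norm{U-V}\le t$. By \eqref{eq:growth} and Bernoulli's inequality,
\[
\mathbb P(Y_N\in B_{\eps-t})=\frac{\alpha(B_{\eps-t})}{\alpha(B_{\eps+t})}\ge\Big(1-\frac{2t}{\eps+t}\Big)^{\Lambda}\ge1-\frac{2\Lambda t}{\eps}.
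\]
Hence $\E\norm{U-V}^2\le t^2+4\eps^2\cdot2\Lambda t/\eps\le9\Lambda\eps t$, which proves \eqref{eq:key}.

By \eqref{eq:gauss}, Lemma \ref{lm:gelbrich} and \eqref{eq:key}, we have $\dW{2}^2(\gamma_\alpha(x),\gamma_\beta(x))\le\lambda\min(9\Lambda\eps t,4\eps^2)$ for every $x\in X$. The theorem now follows from the triangle inequality in the form
\begin{equation}\label{eq:triangle}
\big|d_\alpha^{(\eps,\lambda)}(x,x')-d_\beta^{(\eps,\lambda)}(x,x')\big|
\le\dW{2}\big(\gamma_\alpha(x),\gamma_\beta(x)\big)+\dW{2}\big(\gamma_\alpha(x'),\gamma_\beta(x')\big).
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:original}]
For $x\in X$ and $0<r\le D$, the two conditions on $\alpha$ give $(r/D)^\Lambda\le\alpha(B_r(x))\le c\,\nu_mr^m$. Letting $r\to0$ shows that $\Lambda\ge m\ge1$, so Theorem \ref{thm:main} applies. To compare the two bounds, keep only the last summand of \eqref{eq:Psi}, and use $\psi\le1$, $g(t)\ge\Lambda\sqrt t/\eps$ and $\eps+\Lambda\ge2\sqrt{\Lambda\eps}$:
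\[
\Psi^{c,A}_{\Lambda,D,\eps}(t)\ge4\eps(\eps+\Lambda)\sqrt t\ge8\eps\sqrt{\Lambda\eps t}\ge\sqrt{9\Lambda\eps t\cdot4\eps^2}\ge\min(9\Lambda\eps t,\,4\eps^2).\qedhere
\]
\end{proof}

This completes the proof of the main theorem of \cite{JMW20}. The remaining subsections treat the companion results.

\subsection{Smooth kernels (proof of Theorem \ref{thm:smooth})}

\begin{proof}
Fix $x\in X$ and put $w(y):=f(\norm{y-x}^2/\eps^2)$. On $X$, this function takes values in $[f_-,f_+]$ and is $(2LD/\eps^2)$-Lipschitz. Let $(Y_i,Z_i)$ be independent copies of any coupling of $\alpha$ and $\beta$. Independently of these, draw i.i.d.\ thresholds $\xi_i$ uniformly from $[0,f_+]$. Accept $Y_i$ if $\xi_i\le w(Y_i)$, and accept $Z_i$ if $\xi_i\le w(Z_i)$. Let $U$ be the first accepted $Y_i$ and $V$ the first accepted $Z_i$. Their laws are proportional to $w\alpha$ and $w\beta$.

Let $N$ be the first index at which at least one point is accepted. Then $(Y_N,Z_N,\xi_N)$ has the law of $(Y_1,Z_1,\xi_1)$ conditioned on an event of probability at least $f_-/f_+$. If both points are accepted at index $N$, then $\norm{U-V}^2\le D\norm{Y_N-Z_N}$. Otherwise $\norm{U-V}^2\le D^2$. Exactly one of $Y_1,Z_1$ is accepted with probability $\E|w(Y_1)-w(Z_1)|/f_+$. Therefore
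\[
\E\norm{U-V}^2\le\frac{f_+}{f_-}\Big(D\,\E\norm{Y_1-Z_1}+\frac{D^2}{f_+}\,\E|w(Y_1)-w(Z_1)|\Big)\le C\,\E\norm{Y_1-Z_1}.
\]
Apply Lemma \ref{lm:gelbrich}, take the infimum over couplings, and conclude as in \eqref{eq:triangle}.
\end{proof}

\subsection{Anisotropic neighborhoods (proof of Theorem \ref{thm:ellipsoid})}

\begin{proof}
For $x\in\R^m$ and $h\in\R$, let $S(x,h)$ be the covariance matrix of the probability measure on the unit ball with density proportional to $u\mapsto\rho(x+hu)$. Then $\Sigma_\alpha^{(\eps)}(x)=\eps^2S(x,\eps)$. The function $S$ is smooth, it is even in $h$ (substitute $-u$ for $u$), and $S(x,0)=sI$ with $s=1/(m+2)$. So $\partial_xS$ is even in $h$ and vanishes at $h=0$. With $Q(x):=\frac12\partial_h^2S(x,0)$, it follows that $\partial_xS(x,h)=h^2\,\partial_xQ(x)+O(h^4)$, locally uniformly in $x$. Thus, for fixed $a\in\R^m$,
\begin{equation}\label{eq:increment}
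S(x_0+\eps a,\eps)-S(x_0,\eps)=\eps^3\,\partial_xQ(x_0)[a]+O(\eps^4).
\end{equation}

On pairs of positive definite matrices, $\dcov^2$ is smooth, nonnegative, and zero on the diagonal. Hence, for small symmetric $H$ and locally uniformly in $P$,
\[
\dcov^2(P,P+H)=q_P(H)+O(\norm{H}_F^3),
\]
where $\norm{\cdot}_F$ is the Frobenius norm and $q_P$ is a quadratic form that depends continuously on $P$. From $\dcov^2(sI,sI+H)=\|(sI+H)^{1/2}-\sqrt s\,I\|_F^2$ we get $q_{sI}(H)=\norm{H}_F^2/(4s)$.

Take $P=S(x_0,\eps)$, which tends to $sI$, and let $H$ be the increment \eqref{eq:increment}. Since $\dcov^2$ is homogeneous of degree one and $\lambda=\eps^{-6}$,
\[
\frac{d_\alpha^{(\eps,\lambda)}(x_0,x_0+\eps a)^2}{\eps^2}=\norm a^2+\eps^{-6}\dcov^2(P,P+H)\ \longrightarrow\ \norm a^2+\frac{m+2}{4}\norm{\partial_xQ(x_0)[a]}_F^2=:q(a).
\]
The limit $q$ is a positive definite quadratic form. If $q(a)<1$, then $x_0+a\in E_\eps$ for all small $\eps$. If $q(a)>1$, then $x_0+a\notin E_\eps$ for all small $\eps$. So the closure of $\limsup_{\eps\to0}E_\eps$ is the ellipsoid $\{x_0+a:\ q(a)\le1\}$.
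\end{proof}

\end{document}
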